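# A Short Analysis of Priority Work Stealing with False Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Cole and Ramachandran on multicores with $p$ cores, private ideal caches of size $M$, and blocks of size $B$. It says that their Priority Work Stealing scheduler (PWS) runs scans, matrix computations and FFT within the sequential cache bounds, even when false sharing is counted. The input must have size at least $Mp$, and $M$ must exceed a threshold that lies between $B^2\log B$ and $B^4$, depending on the algorithm.

We give a short, self-contained proof under the same conditions. It rests on one count: at each position of a balanced recursion, at most $p$ tasks contain a steal. We also obtain their time bound for list ranking, using a modified algorithm, under the weaker conditions $n\ge Mp$ and $M\ge B^2\log B\log\log B$.

## 1 Introduction

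We study fork-join algorithms on $p$ cores that communicate through a shared memory. Each core has a cache of $M$ words, and data moves in blocks of $B$ words at a cost of $b$ time units per block. An execution is *resource oblivious* if the algorithm uses none of these parameters and the scheduler uses neither $M$ nor $B$.

**Cache Misses and Block Misses.** A parallel execution pays for two things that a sequential one avoids. A core that steals a task may have to reload data, which causes extra *cache misses*. Cores that write to a common block take it from one another, which causes *block misses*. False sharing is the usual example.

**Priority Work Stealing.** Cole and Ramachandran [3] introduced the Hierarchical Balanced Parallel (HBP) computations and the deterministic scheduler PWS. Their main result [3, Lemma 4.12] concerns the algorithms in Table 1 below. If the input has size $\Omega(Mp)$ and $M\ge\Gamma(B)$, the running time under PWS is

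$$O\Big(\frac{W+bQ}{p}+s_P\,T_\infty\Big). \tag{1}$$

Here $W$, $Q$ and $T_\infty$ are the bounds on work, sequential cache misses and critical path length. The factor $s_P$ is $b(B+\log p)$ in general, and $b\log p$ if stack frames are padded.

**Earlier Analyses.** The proof in [3] follows the *kernel* of each task, the part that remains after steals. It treats down-passes and up-passes separately, accounts for kernels that move between cores, and bounds idle time by an induction over the up-pass. It takes its bound for execution stacks from [4].

Other work bounds the costs in terms of the number $S$ of steals. There are $O(Q+SM/B)$ cache misses [1, 2], with refinements in [6, 7], and false sharing costs $O(SB)$ for suitable algorithms [4, 5, 8]. Substituting $S=O(pT_\infty)$ does not recover the result of [3]. For a scan of $Mp$ items, the resulting bound on $SB$ already exceeds $Q$ when $\log p\gg M/B^2$. Gu, Napier and Sun [12] simplify the analysis of randomized work stealing, but do not treat false sharing.

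**Our Contributions.**

1. We reprove (1), with the same thresholds $\Gamma(B)$ and both values of $s_P$. We cut the execution into intact subtasks and constant-size steps, and we charge each as if it began with an empty cache. This removes kernels, their migration, and the distinction between the two passes. The stack bound is proved here as well. One formula (Theorem 4.1) covers all the algorithms and also gives the general Type 2 bounds of [3].

2. We derive the list ranking time of [3, Theorem 4.1] from the same formula, assuming only $n\ge Mp$ and $M\ge B^2\log B\log\log B$. Our algorithm is a modification of theirs. It uses a radix sort in place of the sorting algorithm SPMS [8], whose analysis is therefore not needed.

Several ingredients have earlier sources. Lemma 4.1 extends the argument of [3, Lemma 4.6] from recursive collections to all tasks, and Lemma 4.2(i) uses the leaf counting of [3, Lemma 4.3]. Costs are charged to tasks containing steals in [7]. Lemma 4.3 is the cache simulation of [1, 2], with the alignment correction of [8]. Lemma 4.4 is a version of the stack lemma of [4] and uses the same ideas.

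## 2 Computation Model

A computation is a tree of *tasks*. A task runs a *head*, then its children, then a *tail*. Heads and tails perform $O(1)$ operations and are called *nodes*. A task is either a *call*, whose $O(1)$ children run in sequence, or a *fork*, whose at most two children run in parallel. The root is a call. Two tasks are *parallel* if they descend from different children of a fork. The *size* $|\tau|$ is the number of distinct words that $\tau$ accesses in the sequential, left-to-right execution.

At a fork, a core puts the right child at the bottom of its queue and starts the left child. It later takes the right child back, unless an idle core has *stolen* it. Steals are made from the top of a queue. The core that finishes the later child continues with the tail.

From its head to its tail a task is *active*, and it keeps its variables in a nonempty *frame* on an execution stack. The root and each stolen task open a new stack. Every other frame lies directly above its parent's. Different stacks and global arrays occupy different blocks. A node accesses its own frame, its parent's frame, and arrays passed as parameters. In all, a task accesses $O(1)$ global arrays and frames of ancestors.

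We write $\log x$ for $\max\{1,\log_2x\}$. We assume that $M=\Omega(B^2)$ and that $M/B$ exceeds a suitable constant. If the latter fails, $M$ and $B$ are bounded and every access can be counted as a miss.

### 2.1 Cache Misses

Caches use optimal replacement, so any replacement policy gives an upper bound. A computation is *$f$-cache friendly*, for a nondecreasing $f\ge1$, if every task of size $r$ touches $O(r/B+f(r))$ blocks.

New stacks change the alignment of frames. However, the data of a task that runs on one core lies in $O(1)$ regions, and each region is shifted as a whole. So the words it uses from one block of the sequential execution lie in at most $k=O(1)$ blocks. We let $Q$ be the number of sequential misses with a cache of size $M/k$. If shifts are ignored, as in [3], then $k=1$. For all algorithms considered here, $k$ changes the bound on $Q$ by only a constant factor.

### 2.2 Block Misses

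A *handover* of a block is a pair of consecutive accesses to it by different cores. A block is *contended* during an interval if at least two cores access it and at least one writes to it. Uncontended blocks cause only ordinary cache misses.

We use the cost model of [3, Section 2.2]. If a contended block has $h$ handovers during an interval, a core loses $O(b(h+1))$ time on it in that interval, by waiting or reloading. No fairness is assumed. The total time lost in this way, divided by $b$, is the *block wait cost*.

The *block sharing function* $L\ge1$ is defined as follows. Whenever a task of size in $(x/2,x]$ runs on one core, it accesses $O(L(x))$ contended blocks.

## 3 HBP Computations and Algorithms

### 3.1 HBP Computations

A *BP computation* of size $r$ is a tree of forks whose tasks at depth $i$ have size $\Theta(\alpha^ir)$, for a constant $\alpha<1$. A *Type 2* procedure runs $O(1)$ BP computations and $c=O(1)$ collections of parallel recursive calls, in sequence. Each collection is launched by a BP-like tree of forks. On input size $n$, the recursive calls have size $s(n)\le(1-\gamma)n$, for a constant $\gamma>0$. A procedure of higher type may also invoke procedures of lower type. In a *balanced* computation, recursive problems at the same position have sizes within a constant factor.

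Two tasks are in the same *class* if their paths from the root agree when left and right are not distinguished at forks. We insert $O(1)$ layers of empty one-child forks where needed, so that corresponding recursive calls are in the same class. The tasks in a class are pairwise parallel. The classes form a tree in which a class of forks has at most one child. The definitions give two properties.

- **(H1)** The tasks in a class have the same size, up to a constant factor.
- **(H2)** Along a downward path, sizes never increase, and they halve within $O(1)$ generations.

For block misses we also need the conditions imposed in [3, Section 3.3].

- **(H3)** Each writable variable is accessed $O(1)$ times. A fork has $O(1)$ variables, and a call $\tau$ other than the root has $\Theta(|\tau|)$ variables.
- **(H4)** The classes below a class of size $r$ have total size $O(r)$, where the size of a class is that of its largest task.

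Property (H4) follows from the condition $c\,s(n)\le(1-\gamma)n$ used in [3], because the total obeys $Y(r)=O(r)+cY(s(r))$.

In a *padded* computation, every fork $\tau$ leaves $\sqrt{|\tau|}$ unused words after its variables. As in [3], array entries used by non-leaf forks are laid out in in-order. Thus an entry accessed by the head or tail of such a fork $\tau$ is at distance $\Omega(|\tau|)$ from every word used by a task parallel to $\tau$.

Traverse the tree of classes depth first. Give the heads of a class the next unused number on entering the class, and its tails the next number on leaving. This number is the *level* of a node; a smaller level means a higher priority. Levels increase along every dependency. Let $D$ be the number of levels.

Finally, let $K(x)$ be the number of classes of calls that contain a task of size greater than $x/2$, always counting the root. The function $K$ is nonincreasing.

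### 3.2 HBP Algorithms

Table 1 lists the algorithms of [3]. The input size $N$ is $n^2$ for an $n\times n$ matrix, and $\lambda=\log_27$. Matrices are in bit-interleaved (BI) layout, in which each quadrant is contiguous, unless row major (RM) layout is specified.

| Algorithm | $f(r)$ | $W$ | $D$ and $T_\infty$ | $Q$ | $K(x)$ | $\Gamma(B)$ |
|---|---|---|---|---|---|---|
| Scans, transposition | $1$ | $N$ | $\log N$ | $N/B$ | $1$ | $B^2\log B$ |
| RM to BI | $\sqrt r$ | $N$ | $\log N$ | $N/B$ | $1$ | $B^2\log B$ |
| BI-RM (gap RM) | $\sqrt r$ | $N$ | $\log N$ | $N/B$ | $1$ | $B^3\log^2B$ |
| Strassen | $1$ | $N^{\lambda/2}$ | $\log^2N$ | $\frac{N^{\lambda/2}}{BM^{\lambda/2-1}}$ | $\log\frac Nx$ | $B^2\log^2B$ |
| Depth-$n$-MM | $1$ | $N^{3/2}$ | $\sqrt N$ | $\frac{N^{3/2}}{B\sqrt M}$ | $\sqrt{N/x}$ | $B^4$ |
| BI-RM for FFT | $\sqrt r$ | $N\log\log N$ | $\log N$ | $\frac NB\log_MN$ | $\log_xN$ | $B^2\log B\log\log B$ |
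| FFT | $\sqrt r$ | $N\log N$ | $\log N\log\log N$ | $\frac NB\log_MN$ | $\log_xN$ | $B^2\log B\log\log B$ |

*Table 1. Upper bounds up to constant factors, for $N=\Omega(M)$ and $x=O(N)$, and the thresholds $\Gamma(B)$.*

The entries for $W$, $D$ and $Q$ come from the usual sequential recurrences (see [11]). Those for $K$ come from counting $c^i$ classes at recursion depth $i$. Intermediate results go into fresh local arrays, which gives (H3).

**Scans, transposition and RM to BI** consist of $O(1)$ BP computations. A task uses $O(1)$ contiguous ranges, except that RM to BI reads $O(\sqrt r)$ row segments.

**Strassen** has $c=1$, and **Depth-$n$-MM** has $c=2$. In both, $s(N)=N/4$ and tasks use $O(1)$ contiguous ranges.

**BI-RM for FFT** recursively converts $\sqrt N$ tiles of size $\sqrt N$, and then copies the entries in output order. Any $r$ consecutive outputs meet $O(\sqrt r)$ tiles, each in $O(1)$ ranges.

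**FFT** has $c=2$ and $s(N)=\Theta(\sqrt N)$, and it transposes by means of the preceding routines. The table is valid even if every recursive call performs a conversion. This adds $O(\log\log_xN)$ to the recurrence $K_N=2K_{\sqrt N}+O(1)$, whose solution remains $O(\log_xN)$.

All of these have $L=O(1)$. Indeed, a task uses an array that is being written only within $O(1)$ intervals that no parallel task touches. So a contended block must contain an end of one of the task's $O(1)$ intervals, arrays, frames or stack segments.

**BI-RM (gap RM)** writes quadrants recursively into an RM array with gaps, and then removes the gaps by a scan. Each row of a $t\times t$ subproblem is flanked by gaps of length $\Omega(t/\log^2t)$, rounded down. This enlarges the array by a constant factor. The gaps exceed $B$ once $t$ is a large multiple of $B\log^2B$. Hence $L(x)=O(\sqrt x)$ up to $x=O(B^2\log^4B)$, and $L(x)=O(1)$ beyond that.

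## 4 Priority Work Stealing Scheduler (PWS)

Let $X$ consist of the numbers $2M,M,M/2,\dots$ that are at least 1. Define

$$E_C=\sum_{x\in X}K(x)\min\Big\{\frac MB,\ \frac xB+f(x)\Big\},\qquad E_B=B\sum_{x\in X}K(x)L(x).$$

**Theorem 4.1.** *Suppose that $M=\Omega(B^2)$, that a computation satisfies (H1)–(H4), and that $L(x)=O(1)$ for $x>2M$. Under PWS:*

*(i) it incurs $O(Q+pE_C)$ cache misses;*

*(ii) its block wait cost is $O(Q+pE_B)$;*

*(iii) it runs in time*

$$O\Big(\frac{W+bQ}{p}+b(E_C+E_B)+s_PD\Big),$$

*where $s_P=b(B+\log p)$, or $s_P=b\log p$ if the computation is padded.*

*If block misses are ignored, (H1) and (H2) suffice, and (iii) holds without $E_B$ and with $s_P=b\log p$.*

We prove the three parts in Sections 4.2–4.4 and apply them in Sections 4.5 and 4.6.

### 4.1 PWS Scheduling

We use PWS as implemented in [3, Section 4.7]. *Round* $d$ begins when all nodes of level less than $d$ have finished, and it ends when those of level $d$ have finished too. In round $d$, only tasks whose heads have level $d$ may be stolen. Busy cores never wait for a round.

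Idle cores are repeatedly matched with stealable tasks, by prefix computations on a binary tree over the cores. The tree nodes lie in separate blocks, so a matching takes time $O(s_C)$, where $s_C=b\log p$. Thus, within time $O(s_C)$, an idle core is matched unless no unmatched stealable task remains. A matched task is started within time $O(s_C)$, by the thief or by its owner.

Fix an execution. Call a task *split* if one of its proper descendants is stolen. A *piece* is a maximal task that is not split. A *strand* is a piece, or the head or tail of a split task. The strands partition the computation, and each runs on one core without interruption.

**Lemma 4.1.** *Each class has at most $p$ split tasks, and its tasks give rise to $O(p)$ strands.*

*Proof.* Consider the first moment at which a proper descendant of a task in the class is stolen. The stolen head has a larger level than the heads of the class, so every task in the class has begun. Every task of the class that will ever be split is still unfinished. Nothing has yet been stolen from these tasks, so each still occupies the core that began it. Hence there are at most $p$ of them.

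A piece other than the root is a child of a split task in the parent class. So the class contains at most $2p$ pieces. ∎

Call a task *large* if its size exceeds $2M$.

**Lemma 4.2.** *(i) There are $O(QB/M)$ large tasks.*

*(ii) For each $x$, only $O(K(x))$ classes contain a task of size in $(x/2,x]$. Hence such tasks give rise to $O(pK(x))$ strands.*

*Proof.* (i) A large task incurs at least $M/B$ misses in the sequential execution. The large tasks with no large child are disjoint, so there are at most $QB/M$ of them. Fewer large tasks than this have two or more large children.

It remains to bound the length of a chain $\tau_0,\dots,\tau_j$ in which each task is the only large child of the preceding one. The other children have size at most $2M$, so
$$|\tau_0|\le|\tau_j|+O(jM)=O(j+1)\,|\tau_j|.$$
By (H2), $|\tau_0|/|\tau_j|$ grows exponentially in $j$. So $j=O(1)$.

(ii) Such a class is either counted by $K(x)$, or lies on one of the $O(1)$ paths of fork classes directly below a class that is counted. By (H1) and (H2), only $O(1)$ classes on each path meet the range $(x/2,x]$. The last assertion follows from Lemma 4.1. ∎

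### 4.2 Cache Misses under PWS

**Lemma 4.3.** *Let $Q_\tau$ be the part of $Q$ incurred during a piece $\tau$. Whatever its cache holds initially, the core running $\tau$ incurs*
$$O\big(Q_\tau+\min\{M/B,\ |\tau|/B+f(|\tau|)\}\big)$$
*cache misses.*

*Proof.* The core simulates the sequential cache of size $M/k$. For each block in that cache that $\tau$ has already touched, it keeps the at most $k$ corresponding blocks. It loads blocks at a sequential miss, and when $\tau$ first touches a block that was in the sequential cache as $\tau$ began. The number of events of the second kind is at most $M/B$, and at most the number of blocks that $\tau$ touches. ∎

*Proof of Theorem 4.1(i).* Pieces are disjoint, so the terms $Q_\tau$ sum to at most $Q$. A head or tail costs $O(1)$ misses. Apart from the terms $Q_\tau$, the $O(QB/M)$ strands of large tasks cost $O(M/B)$ each, for a total of $O(Q)$. By Lemma 4.2(ii), the remaining strands cost $O(pE_C)$. ∎

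### 4.3 Block Misses under PWS

A block of a global array that is written has $O(B)$ handovers in all, by (H3). Stack blocks need an argument, because they are reused.

**Lemma 4.4.** *If the frame of a task $\sigma$ meets a block $\beta$, then $\beta$ has $O(B)$ handovers while $\sigma$ is active.*

*Proof.* Let $\mathcal S$ be the set of split proper descendants of $\sigma$ whose frames lie on $\sigma$'s stack and meet $\beta$. Frames are stacked consecutively, so the parent of a member of $\mathcal S$ is $\sigma$ or another member.

No two members are parallel. For if the left child of a fork is split, then the right child, which was higher in the queue, was stolen first and uses another stack.

We claim that $|\mathcal S|=O(B)$, and that the members together declare $O(B)$ variables in $\beta$. From each of the $O(1)$ children of $\sigma$, the set $\mathcal S$ follows a single path of forks, until it ends or reaches a call $\rho$. The frames on this path, including that of $\rho$, exist simultaneously. So they contribute at most $B$ words to $\beta$.

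Suppose that $\mathcal S$ continues below $\rho$. Then $\rho$'s frame lies entirely inside $\beta$, and $|\rho|=O(B)$ by (H3). The members below $\rho$ are in distinct classes, since no two are parallel. By (H1) and (H4), their total size is $O(B)$. This proves the claim.

The frames of $\sigma$ and its ancestors add at most $B$ variables to $\beta$. By (H3), all the variables considered so far receive $O(B)$ accesses.

Every other access to $\beta$ is made by a maximal unsplit proper descendant of $\sigma$ on this stack, to a variable declared within it. Each such task is a child of $\sigma$ or of a member of $\mathcal S$, so there are $O(B)$ of them. They run one after another, each on a single core. Thus the accesses to $\beta$ consist of $O(B)$ single-core runs, with $O(B)$ further accesses inserted. ∎

*Proof of Theorem 4.1(ii).* Let $\beta$ be a stack block that is contended during a strand. Some task whose frame meets $\beta$ is active throughout the strand. For a head or tail, take the task that declares the accessed variable. For a piece, another core accesses $\beta$ outside the piece's own frames, and hence in the frame of an ancestor.

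By Lemma 4.4, each contended block therefore costs a strand $O(B)$. The strands of large tasks cost $O(B\cdot QB/M)=O(Q)$. By Lemma 4.2(ii), the others cost $O(pE_B)$. ∎

### 4.4 Idle Time and Scheduling Costs

Let $\delta_d$ be the longest time taken by a node of level $d$.

**Lemma 4.5.** *In round $d$, the cores spend $O(p(s_C+\delta_d))$ time idling or stealing.*

*Proof.* When the round begins, every unfinished node of level $d$ is ready, so it is running or queued. Levels strictly increase down a queue. Hence at most $p$ of these nodes are queued, all at the tops of their queues, and no more are added.

So there are at most $p$ matches. Until no unmatched stealable task remains, each core is idle for $O(s_C)$ time per match that it receives, plus $O(s_C)$. After that moment, all nodes of level $d$ start within time $O(s_C)$, and they finish within a further $\delta_d$. ∎

*Proof of Theorem 4.1(iii).* At every moment, a core is computing, serving a miss, waiting for a block, or idling or stealing. We add these times and divide by $p$. By parts (i) and (ii) and Lemma 4.5, it suffices to show that
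$$\sum_d\delta_d=O(s_PD+bE_B).$$

A node makes $O(1)$ accesses, each to a variable that exists throughout the node. So $\delta_d=O(bB)$ by Lemma 4.4, which settles the unpadded case. If block misses are ignored, then $\delta_d=O(b)$.

Now suppose that the computation is padded, and let $C$ be a large constant. Let $\tau$ be a fork of size greater than $CM$ whose parent and grandparent are forks. All three paddings exceed $B$. So the $O(1)$ variables of $\tau$ share no block with other variables, and the same holds for those of its parent. By the in-order layout, the array entries used by $\tau$'s head and tail lie in uncontended blocks. Hence these two nodes take $O(b)$ time.

Any class with a task not of this form either contains a task of size at most $CM$, or lies at most two generations below a class of large calls (possibly being that class). By Lemma 4.2(ii) and the monotonicity of $K$, there are $O(\sum_{x\in X}K(x))$ such classes. At $O(bB)$ each, they contribute $O(bE_B)$. ∎

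### 4.5 Analysis of HBP Algorithms under PWS

Only sums remain. Suppose that $f(r)=O(\sqrt r)$ and that $K(2M/2^j)=O((j+1)K_0)$ for all $j\ge0$. Since $\sqrt M=O(M/B)$,

$$E_C=O\Big(K_0\,\frac MB\sum_{j\ge0}(j+1)2^{-j/2}\Big)=O\Big(K_0\,\frac MB\Big). \tag{2}$$

**Theorem 4.2 (main theorem of [3]).** *Let an algorithm of Table 1 run under PWS, with $N=\Omega(Mp)$ and $M\ge\Gamma(B)$. Its cache misses and block wait cost are $O(Q)$, and its running time is given by (1), with the entries of Table 1. If block misses are ignored, $M\ge B^2$ suffices and $s_P=b\log p$.*

*Proof.* We have $QM/N=O(Q/p)$. By Theorem 4.1, it is enough to show that $E_C$ and $E_B$ are $O(QM/N)$. The following bounds come from Table 1 and (2), or from a geometric sum in the case of Depth-$n$-MM.

| Algorithm | $E_C$ | $E_B$ | $QM/N$ |
|---|---|---|---|
| Scans, transposition, RM to BI | $\frac MB$ | $B\log M$ | $\frac MB$ |
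| BI-RM (gap RM) | $\frac MB$ | $B\log M+B^2\log^2B$ | $\frac MB$ |
| Strassen | $\frac MB\log\frac NM$ | $B\log^2M\,\log\frac NM$ | $\frac MB(\frac NM)^{\lambda/2-1}$ |
| Depth-$n$-MM | $\frac{\sqrt{NM}}B$ | $B\sqrt N$ | $\frac{\sqrt{NM}}B$ |
| FFT, BI-RM for FFT | $\frac MB\log_MN$ | $B\log N\log\log M$ | $\frac MB\log_MN$ |

In every row, the last column dominates $E_C$. It dominates $E_B$ once $M\ge\Gamma(B)$. For BI-RM (gap RM), this condition also gives $L(x)=O(1)$ for $x>2M$. ∎

The same sums give the general Type 2 bounds. Let $s^*(n,x)$ be the number of iterations of $s$ that reduce $n$ to at most $x$, and let $s^*(n)$ be the number that reduce it to a constant.

**Corollary 4.1.** *Consider a Type 2 computation of size $n\ge2M$ that satisfies the hypotheses of Theorem 4.1, with $f(r)=O(\sqrt r)$ and $L=O(1)$. Then:*

*(i) If $c=1$, then $E_C=O(\frac MBs^*(n,M))$ and $E_B=O(E_C+B\log B\cdot s^*(n))$.*

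*(ii) If $c=2$ and $s(n)=\sqrt n$, then $E_C=O(\frac MB\log_Mn)$ and $E_B=O(E_C+B\log n\log\log B)$.*

*(iii) If $c=2$ and $s(n)=n/4$, then $E_C=O\big(\frac{\sqrt{nM}}B+\sqrt{\frac nM}\sum_{0\le i\le\log_4M}2^if(M/4^i)\big)$ and $E_B=O(B\sqrt n)$.*

*Proof.* In the three cases, $K(x)$ is $O(1+s^*(n,x))$, $O(\log_xn)$ and $O(\sqrt{n/x})$. Part (iii) follows by substitution. In (i) and (ii), equation (2) bounds $E_C$. The terms of $E_B$ with $x>B^2$ are at most the corresponding terms of $E_C$, up to a constant factor. The other terms sum to $O(B\log B\cdot s^*(n))$ in (i), and form a harmonic sum in (ii). ∎

Multiplied by $p$, these are the bounds of [3, Lemmas 4.1 and 4.2]. The term $E_C$ in the bounds on $E_B$ records block waits that are charged to cache misses. The same charge is made in the proof of [3, Lemma 4.8].

### 4.6 List Ranking

**Theorem 4.3.** *There is a deterministic resource oblivious algorithm that ranks a list of $n$ nodes under PWS in time*

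$$O\Big(\frac1p\Big(n\log n+b\,\frac nB\log_Mn\Big)+s_P\log^2n\log\log n\Big),$$

*provided that $n\ge Mp$ and $M\ge B^2\log B\log\log B$. Here $s_P$ is as in Theorem 4.1.*

The algorithm contracts the list repeatedly, using integer sorting and the gapping technique of [3]. We first describe the sort. Its two-collection recursion, and the two cases in its cache analysis, follow SPMS [8].

**Sorting.** We sort $m$ records stably by keys of $O(\log m)$ bits. Pad $m$ to a power of two, and sort directly if $m\le4$. Otherwise, let $g$ be the largest number of the form $2^{2^i}$ with $g^2<m$. Then $m\le g^4$, and a key has $O(1)$ digits in base $g$. For each digit, least significant first:

- recursively sort each run of $g^2$ records by that digit;
- then make two passes, each of which stably merges groups of up to $g$ consecutive runs by that digit.

A recursive call has exactly two digits. So below the root we have $c=2$ and $s(m)=\sqrt m$.

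A *segment* consists of the records in one run that have a given digit value. A merging pass uses a table with an entry for each pair (run, digit value). This table has at most $m/g$ entries. The pass has four steps, each made of $O(1)$ BP computations that write to fresh, initialized arrays.

1. The first and last records of each segment write their positions into its table entry.
2. Copy the table into the order (group, digit value, run). Prefix sums of the lengths give the destination of each segment.
3. Each nonempty segment writes the offset (source minus destination) at its destination in an auxiliary array. A scan propagates the offsets to the right.
4. Each output position uses its offset to fetch its record.

Apart from the scans, the leaves of each BP computation write at increasing addresses, in arrays that this computation does not read. So $L=O(1)$, and (H1)–(H4) hold.

Sequentially, only the reads in steps 2 and 4 can cost more than a scan. Within a group they interleave at most $g$ adjacent streams, each read in order. In all, they switch streams at most $m/g$ times. If $g$ is at most a small multiple of $M/B$, keep the current block and the boundary blocks of each stream in cache. Otherwise $g=\Omega(B)$, and the switches cost $O(m/B)$. In both cases a pass costs $O(m/B+1)$ misses.

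For $m,M=O(n)$, the recurrences are now those of FFT. They give $W=O(m\log n)$, $Q=O((m/B+1)\log_Mn)$, $D=O(\log n\log\log n)$ and $K(x)=O(\log_xn)$. Bound each term of $E_C$ and $E_B$ by $O(K(x)M/B)$. By Theorem 4.1, a sort or a scan takes time

$$O\Big(\frac{m\log n+b(m/B+1)\log_Mn}{p}+b\,\frac MB\log n\log\log M+s_P\log n\log\log n\Big). \tag{3}$$

**Contraction.** Close the list into a cycle, and suppose it currently has $m\ge20$ nodes, numbered $1,\dots,m$. By sorting on the pointer fields, all nodes can exchange $O(1)$ words with their neighbors.

Color each node by its number, and apply deterministic coin tossing [9] three times. In each application, a node's new color consists of the lowest bit position at which its color differs from its successor's, together with its own bit in that position. (As usual, this is a unit-time word operation.) The result is a proper coloring with $\chi=O(\log\log\log m)$ colors.

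Given a set $A$ of colors, select each node whose color is in $A$ and whose successor's color is not. The selected nodes are pairwise nonadjacent. A random $A$ selects $m/4$ nodes on average. Count the edges of each color pair by a sort and a scan. One core can then find the best $A$ in $O(2^\chi\chi^2)=O(\log m)$ steps. Reducing the colors and then trying all random choices is a known device; see [10].

Splice out the selected nodes, except for the first node of the list, adding up the lengths of merged links. Renumber the survivors by prefix sums, and rank them recursively. Each deleted node then obtains its rank from its predecessor.

One such *phase* leaves between $m/2$ and $4m/5$ nodes. It uses $O(1)$ sorts and scans and a search of $O(\log m)$ steps, so it also obeys (3). The phases run one after another, with their levels concatenated.

**Gapping.** In a phase with $m$ nodes, let $y$ be the largest power of two with $y^2\le n/m$. All arrays and stacks of the phase use only every $y$-th word. Each value of $y$ serves $O(1)$ phases. From one phase to the next, $y$ at most doubles, so moving data between phases is a scan.

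*Proof of Theorem 4.3.* Let $\mu=M/(\log M\log\log M)$, so that $\mu=\Omega(B^2)$. A phase with stride $y$ sees blocks of $B'=\lceil B/y\rceil$ words, up to a constant factor. An optimal cache does at least as well as a smaller one. We may therefore analyze the phase with only $z=\max\{\mu/(By),C\}$ blocks of cache, for a suitable constant $C$.

The resulting cache size $M'=zB'$ satisfies $M'=\Omega(B'^2)$ and $\mu/y^2\le M'\le M$. In particular, $\log M=O(\log M'\log y)$. Apply (3) with $M'$ and $B'$, and sum over the $O(\log n)$ phases.

The terms $m\log n$ sum to $O(n\log n)$. Since $m\le n/y^2$, the terms $(m/B')\log_{M'}n$ sum to

$$O\Big(\sum_{y=1,2,4,\dots}\frac{n}{By}\,\log y\cdot\log_Mn\Big)=O\Big(\frac nB\log_Mn\Big).$$

The values of $z$ sum to $O(\mu/B+\log n)$. Hence the middle terms of (3) sum to

$$O\Big(b\,\frac MB\log_Mn+b\log^2n\log\log n\Big).$$

This is within the claimed bound, because $M\le n/p$ and $b\le s_P$. The remaining terms total $O(s_P\log^2n\log\log n)$. ∎

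## 5 Conclusion

The analysis uses priorities in two places. They limit each class to $p$ split tasks, and they limit each round to $p$ stealable tasks. Given these two facts and Lemma 4.4, the cost of a balanced HBP computation satisfying (H1)–(H4) is bounded by sums involving only $K$, $f$ and $L$. Balance is essential to our count, and we make no claim about unbalanced algorithms such as SPMS.
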